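# A Short Proof of the Pooling Theorem for Isotonic Regression on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized pool-adjacent-violators (GPAV) algorithm of Yu and Xing rests on one theorem: on a rooted tree, a minimum violator and its predecessor take the same value in some optimal solution. We prove this theorem in a few lines, for arbitrary extended-valued quasiconvex losses. The proof turns any feasible vector into a pooled one by moving coordinates only toward their unconstrained optima. It needs no optimality condition and no outside result. We also give a short proof of the converse theorem, under a domain assumption that cannot be dropped, and identify exactly which edges are safe to pool.

## 1. Introduction

When two estimates come out in the wrong order, why is it safe to declare them equal? This step drives the pool-adjacent-violators (PAV) algorithm for chains [1] and Thompson's minimum violator algorithm for rooted trees [2]. Both are standard tools of estimation under order restrictions [3, 4]. Yu and Xing [5, Theorem 1] stated the underlying principle for all rooted trees and all closed convex losses, noted that quasiconvexity suffices, and built the GPAV algorithm on it. Their paper omits the proof.

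A common way to justify pooling is to describe the optimal solution first, through its multipliers or its constant blocks, and then check the algorithm against that description. This becomes harder when the losses have kinks, flat pieces or infinite values, and subgradients are unavailable for general quasiconvex losses.

Our aim is to show that no such description is needed. *Every* feasible vector can be pooled, explicitly, without increasing *any* term of the objective. We fix notation in §2. In §3 we give the proof, compare it with earlier arguments, and treat the converse. In §4 we read off from the proof which other edges may be pooled.

## 2. Problem definition

Consider a rooted tree on $\{1,\dots,p\}$, and write $k\preceq l$ if $k$ lies on the path from the root to $l$, endpoints included. Each node other than the root has one *predecessor*, its parent. The problem is

$$\min_{\mathbf x\in\mathcal K}\ \sum_{k=1}^p g_k(x_k),\qquad \mathcal K:=\{\mathbf x\in\mathbb R^p: x_k\le x_l \text{ whenever } k\preceq l\},\tag{1}$$

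where $g_k:\mathbb R\to\mathbb R\cup\{\infty\}$. Membership in $\mathcal K$ need only be checked on edges. We exclude the trivial case in which some $g_k$ is identically $\infty$. As in [5], minimizers are assumed to exist (see also Remark 1).

Fix any unconstrained minimizer $\mathbf z$, so that $z_k$ minimizes $g_k$. A node $j$ with predecessor $i$ is a *violator* if $z_j\le z_i$. It is a *minimum violator* if no violator has a smaller $z$-value. Ties are allowed.

A function $g$ is *quasiconvex* if $g(x)\le\max\{g(y),g(z)\}$ whenever $x$ lies between $y$ and $z$. Convex functions are quasiconvex, and so are capped losses such as $\min\{|x-c|,1\}$. Taking $z=z_k$ gives the only property of the losses that the main proof uses:

$$g_k(x)\le g_k(y)\quad\text{whenever $x$ lies between $y$ and $z_k$.}\tag{2}$$

## 3. The pooling theorem

The last sentence of the following statement is Theorem 1 of [5], including its quasiconvex extension.

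**Theorem 1.** *Let every $g_k$ be quasiconvex, and let $j$ be any minimum violator, with predecessor $i$. For every $\mathbf y\in\mathcal K$ there is $\mathbf x\in\mathcal K$ with $x_i=x_j$ and $g_k(x_k)\le g_k(y_k)$ for all $k$. In particular, some minimizer of (1) has equal $i$-th and $j$-th coordinates.*

*Proof.* We have $z_i\ge z_j$, and each step away from the root either increases $z$ or arrives at a violator, whose value is at least $z_j$. Hence

$$z_k\ge z_j\quad\text{for all }k\succeq i.\tag{3}$$

Let $t$ be the point of $[y_i,y_j]$ nearest to $z_j$. Obtain $\mathbf x$ from $\mathbf y$ in two moves:

> raise to $t$ every $y_k<t$ with $k\succeq i$; then lower $y_j$ to $t$.

Then $x_i=x_j=t$. The first move stays in $\mathcal K$, since it applies $\max\{\cdot,t\}$ to the whole subtree of $i$, preserving order there and decreasing nothing. The second stays in $\mathcal K$, since the only predecessor of $j$ now has value $t$.

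If $y_k$ was raised, then $t>y_k\ge y_i$, so $y_k<t\le z_j\le z_k$ by the choice of $t$ and (3). If $y_j$ was lowered, then $t<y_j$, so $z_j\le t<y_j$. Thus every $x_k$ lies between $y_k$ and $z_k$, and (2) applies. For the last claim, take $\mathbf y$ optimal. ∎

The pooling rule goes back to Ayer et al. [1] for chains and to Thompson [2] for trees, in both cases for particular losses. Horn's rule for scheduling under tree precedence [6] is a close relative. General convex losses on a chain were treated by Strömberg [7] and by Best, Chakravarti and Ubhaya [8]. The latter proof uses subgradients and verifies the Karush–Kuhn–Tucker conditions at termination (see the account in [9, §II.B]). Further algorithms for trees appear in [10–12]. On arbitrary partial orders, Chatterjee and Ghoshal [13] describe the extremal solutions by min–max formulas, for finite, convex and coercive losses.

The closest argument we know is that of Brümmer and du Preez [14, §4], who justify PAV on a chain for binary proper scoring rules. Relying on quasiconvexity alone, and pushing two neighbours to a common intermediate level, are both ideas found there. They first prove inequalities for the prefixes and suffixes of an optimal constant block. They then solve two one-sided auxiliary problems by induction, and finish with three cases for the intermediate level.

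Truncating an isotonic vector at a level is also a standard device. What the proof above adds is that, by (3), truncating the entire subtree helps each coordinate *separately*. No gain is weighed against a loss, so blocks, multipliers and auxiliary problems all disappear. Ties, nonunique minimizers and infinite values need no special treatment. We cannot compare with the omitted proof of [5], and we know of no other written proof in this generality.

**Remark 1** (Existence). The proof does not use closedness (lower semicontinuity). If the $g_k$ are closed, as in [5], then the existence of $\mathbf z$ already implies that (1) has a minimizer. Indeed, clipping all coordinates to $[\min_k z_k,\max_k z_k]$ preserves $\mathcal K$ and, by (2), increases no term. So it suffices to minimize a closed function over a nonempty compact set.

The correctness of GPAV for convex losses follows at once. If there is no violator, then $\mathbf z$ is feasible and hence optimal. Otherwise Theorem 1 lets us impose $x_i=x_j$. The result is problem (1) on the tree with the edge $(i,j)$ contracted, and with the convex loss $g_i+g_j$ at the merged node. The process stops after at most $p-1$ contractions. Quasiconvexity is not preserved by sums, so to iterate in that setting one must also know that the pooled losses are quasiconvex.

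Yu and Xing also state a converse [5, Theorem 2], again without proof. Two nodes suffice for it, but we need an assumption on the domain $\{f<\infty\}$. The assumption is automatic for real-valued $f$, and Example 1 shows that it cannot be dropped.

**Theorem 2.** *Let $f:\mathbb R\to\mathbb R\cup\{\infty\}$ be closed, with a nonempty interval as its domain, and fix $\lambda_1,\lambda_2>0$. Consider (1) with the constraint $x_1\le x_2$ and the losses $g_k(x)=w_k(x-c_k)^2+\lambda_kf(x)$. Suppose that, for all $w_1,w_2>0$ and $c_1,c_2\in\mathbb R$, some minimizer has $x_1=x_2$ whenever $z_2\le z_1$. Then $f$ is convex.*

*Proof.* Otherwise there are $a<m<b$ in the domain with $f(m)>L(m)$, where $L$ is the affine function agreeing with $f$ at $a$ and $b$. Put

$$h(x):=f(x)-L(x)+\varepsilon(x-a)(x-b),\qquad H(x):=h(x)+W(x-m)^2,$$

where $W>0$, and $\varepsilon>0$ is fixed so small that $h(m)>0=h(a)=h(b)$. Up to additive constants, $\lambda_kh$ and $\lambda_kH$ are both admissible choices of $g_k$. Let $u$ minimize $h$ and $v$ minimize $H$. From $H(v)\le H(u)$ and $h(v)\ge h(u)$ we get $|v-m|\le|u-m|$.

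If $u\ge m$, take $g_1=\lambda_1h$ and $g_2=\lambda_2H$, so that $z_2=v\le u=z_1$. The feasible point $(a,m)$ costs $\lambda_2h(m)$, whereas $(x,x)$ costs

$$(\lambda_1+\lambda_2)h(x)+\lambda_2W(x-m)^2.$$

By closedness, the first term exceeds $\lambda_2h(m)$ on a neighbourhood of $m$ that does not depend on $W$. Outside that neighbourhood the sum exceeds $\lambda_2h(m)$ once $W$ is large, because $h\ge h(u)$. So no $(x,x)$ is optimal, a contradiction.

If $u<m$, argue in the same way with $g_1=\lambda_1H$, $g_2=\lambda_2h$ and the point $(m,b)$. ∎

**Example 1** (A disconnected domain). Let $f$ be $0$ on $\{0,1\}$ and $\infty$ elsewhere. This function is closed and not convex. On any tree, with losses of the form in Theorem 2, both $\mathbf z$ and any constrained minimizer $\mathbf y$ lie in $\{0,1\}^p$. The construction in Theorem 1 then gives $t\in\{0,1\}$ and $x_k\in\{y_k,z_k\}$, so $\mathbf x$ is optimal too. Pooled losses again have domain $\{0,1\}$, and so GPAV is always correct for this $f$.

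## 4. Extension to other violators

The proof of Theorem 1 uses only part of (3), and that part is exactly what is needed.

**Theorem 3.** *Fix $\mathbf z\in\mathbb R^p$ and a node $j$ with predecessor $i$. The conclusion of Theorem 1 holds for all quasiconvex losses minimized at $\mathbf z$ if and only if*

$$z_k\ge z_j\quad\text{for all $k$ with $k\succeq i$ and $k\not\succeq j$.}\tag{4}$$

*Proof.* In the proof of Theorem 1, inequality (3) is applied only to raised nodes. A node $k\succeq j$ is never raised, since $y_k\ge y_j\ge t$. Hence (4) suffices.

Conversely, suppose that (4) fails at $k$. Take $g_k(x)=(x-z_k)^2$ and $g_j(x)=(x-z_j)^2$, and let all other losses be zero. The vector equal to $z_j$ on the subtree of $j$ and to $z_k$ elsewhere is feasible and has cost zero. So every minimizer satisfies $x_i\le x_k=z_k<z_j=x_j$. ∎

On a chain, (4) reduces to $z_i\ge z_j$. Violators on a chain may therefore be pooled in any order. This is the classical fact behind the online implementation in [5, §4].

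## 5. Conclusion

Pooling a minimum violator is safe because one truncation and one further coordinate change make it equal to its predecessor, while moving no coordinate away from or past its unconstrained optimum. This proves the theorem of Yu and Xing in full, using only comparisons between real numbers. Since no individual loss increases, the pooling step is equally valid when the sum in (1) is replaced by the maximum, or by any other nondecreasing function of the losses.

## References

[1] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. "An empirical distribution function for sampling with incomplete information." *The Annals of Mathematical Statistics*, vol. 26, no. 4 (1955), pp. 641–647.

[2] W. A. Thompson, Jr. "The problem of negative estimates of variance components." *The Annals of Mathematical Statistics*, vol. 33, no. 1 (1962), pp. 273–289.

[3] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

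[4] T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[5] Y.-L. Yu and E. P. Xing. "Exact algorithms for isotonic regression and related." *Journal of Physics: Conference Series*, vol. 699 (2016), 012016.

[6] W. A. Horn. "Single-machine job sequencing with treelike precedence ordering and linear delay penalties." *SIAM Journal on Applied Mathematics*, vol. 23, no. 2 (1972), pp. 189–202.

[7] U. Strömberg. "An algorithm for isotonic regression with arbitrary convex distance function." *Computational Statistics & Data Analysis*, vol. 11, no. 2 (1991), pp. 205–219.

[8] M. J. Best, N. Chakravarti, and V. A. Ubhaya. "Minimizing separable convex functions subject to simple chain constraints." *SIAM Journal on Optimization*, vol. 10, no. 3 (2000), pp. 658–672.

[9] A. Gagneux, M. Massias, and E. Soubies. "Proximal operators of sorted nonconvex penalties." arXiv:2506.15315, 2025.

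[10] P. L. Jackson and R. O. Roundy. "Minimizing separable convex objectives on arbitrarily directed trees of variable upper bound constraints." *Mathematics of Operations Research*, vol. 16, no. 3 (1991), pp. 504–533.

[11] P. M. Pardalos and G. Xue. "Algorithms for a class of isotonic regression problems." *Algorithmica*, vol. 23, no. 3 (1999), pp. 211–222.

[12] X. Chen, X. Li, and Y. Su. "An active-set based recursive approach for solving convex isotonic regression with generalized order restrictions." arXiv:2304.00244, 2023.

[13] S. Chatterjee and D. Ghoshal. "Pointwise minmax representations for total variation denoising on graphs." arXiv:2611.25287, 2026.

[14] N. Brümmer and J. du Preez. "The PAV algorithm optimizes binary proper scoring rules." arXiv:1304.2331, 2013.
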